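# The Exact Cost of Sharing a Circuit in Online EV Charging under Real-time Pricing

Claude

*Autonomous unpublished manuscript*

*Abstract*—For a single electric vehicle (EV), Yi, Lin and Chen showed that a charging rate limit does not change the optimal competitive ratio $\pi^*$ for minimizing cost plus dissatisfaction. We ask what happens when the limit is shared. We consider $n$ EVs that plug into one circuit together and leave at unknown times. Their demands are equal, and each takes an integer number $c$ of full-power slots. We determine the optimal competitive ratio $\pi_n$, over deterministic and randomized algorithms, for every $n$, every price range $[p_{\min},p_{\max}]$ and every dissatisfaction weight $\alpha>p_{\min}$. The optimal algorithm sets its price threshold by the money it has spent. We characterize exactly when sharing is free: for two EVs and $\alpha\le p_{\max}$, we have $\pi_2=\pi^*$ if and only if $\alpha/p_{\min}$ is at most a constant close to $2.27$. For every $n\ge2$, however, $\pi_n$ grows linearly in $\alpha$, whereas $\pi^*\le\min\{\sqrt{\alpha/p_{\min}},p_{\max}/p_{\min}\}$. Knowing the order of the departures, without their times, restores $\pi^*$. When $c=1$, the ratio $\pi_n$ is also optimal under arbitrary arrivals, departures and returns.

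## I. Introduction

Under real-time pricing, an EV owner must choose between charging now and waiting for a lower price, at the risk of leaving with an unfilled battery. Yi, Lin and Chen [1] model this risk by a penalty $\alpha$ per unit of unmet demand and find the optimal competitive ratio $\pi^*$. They also show that the charging rate limit is free. By distributing the prices among unit-size sub-problems, they obtain the same ratio with the limit as without it.

In a two-car household or an apartment garage, the rate limit belongs to the circuit. It is natural to ask whether such a limit is still free, and if not, exactly what it costs. If all EVs leave together, they act as one large battery. Otherwise the controller must decide both how much to buy and whom to charge. The decomposition of [1] no longer applies, since a cheap slot cannot be assigned to the EV that needs it most until the departures are known.

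Our contributions are as follows. Unless stated otherwise, the EVs plug in together and have a common integer demand $c$.

▷ In Sec. V-A, we determine the optimal ratio $\pi_n$ for all parameter values as the root of one explicit equation (Theorem 5). The algorithm keeps a money budget, and its price threshold falls as the budget is spent. The lower bound also holds for randomized algorithms.

▷ We give a necessary and sufficient condition for $\pi_n=\pi^*$ (Corollary 6). We also show that for fixed $n\ge2$, $\pi_n$ is within an additive constant of an explicit linear function of $\alpha/p_{\min}$ (Corollary 7).

▷ In Sec. V-B, we show that the whole gap between $\pi_n$ and $\pi^*$ is due to the unknown departure order (Theorem 8).

▷ In Sec. V-C, we show that for $c=1$ the optimal ratio remains $\pi_n$ when an arbitrary set of EVs is present in each slot (Theorem 9). This is online fractional bipartite matching with priced online vertices and a penalty for unmatched demand.

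Proofs not given in the text are in the Appendix.

## II. Related Work

The model and the ratio $\pi^*$ come from [1]; see also its journal version [2]. Both treat one EV. The underlying search problem is one-way trading [3], from which we take descending price sequences and the averaging of threshold rules. Tang et al. [4] study online charging of many EVs under a convex load cost, where all demand must be met.

With a constant price, our problem becomes online fractional matching. The triangular instance is due to Karp et al. [5], and the balancing (water-filling) rule to Kalyanasundaram and Pruhs [6]. Feige [7] proved that water-filling is exactly optimal for each number of vertices. Banerjee et al. [8] recently extended this to all Schur-monotone functions of the final loads. These results involve no prices and no decision about how much to buy. The triangular instance alone gives the linear lower bound in Corollary 7. Our contribution is the exact value when prices and departures are both uncertain.

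Several inventories with uncertain prices have been studied for revenue maximization [9]–[11]. The closest result is by Lin et al. [11]. Their ratio is optimal when the number of inventories is at most $1+\ln(p_{\max}/p_{\min})$, and is within an additive one of optimal otherwise. Their objective is different, and a multiplicative guarantee on revenue does not give the optimal ratio for cost plus dissatisfaction. To our knowledge, that ratio was not known for any $n\ge2$.

## III. Shared-Circuit Problem Formulation

There are $n$ EVs, each with demand $c\in\mathbb Z^+$. EV $i$ is present in slots $1,\dots,T_i$. The circuit delivers at most one unit per slot, which may be split arbitrarily. The problem is

$$\min\ \sum_{i,t}p(t)v_i(t)+\alpha\sum_i\Big(c-\sum_t v_i(t)\Big)$$

$$\text{s.t.}\quad \sum_t v_i(t)\le c,\qquad \sum_i v_i(t)\le1,\qquad v_i(t)\ge0,\qquad v_i(t)=0\ \text{ for }t>T_i .$$

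The price $p(t)\in[p_{\min},p_{\max}]$ is revealed at the start of slot $t$. A departure is observed only when it happens. We assume $0<p_{\min}<p_{\max}$ and $\alpha>p_{\min}$. For $n=1$ this is the problem of [1].

An algorithm is $\pi$-competitive if its cost is at most $\pi$ times the offline optimum on every input. For a randomized algorithm we use the expected cost on a fixed input. Replacing random decisions by their expectations preserves feasibility and expected cost, so it suffices to prove lower bounds for deterministic algorithms.

**Normalization.** From now on, energy is measured in units of $c$. Each EV then has demand $1$, and each slot supplies at most $1/c$. Let

$$\kappa=\frac{\alpha}{p_{\min}},\qquad q(t)=\frac{p(t)-p_{\min}}{\alpha-p_{\min}}\in[0,Q],\qquad Q=\frac{p_{\max}-p_{\min}}{\alpha-p_{\min}} .$$

Let $\eta$ be the cost of a schedule under prices $q(t)$ and penalty $1$. Its original cost is $c\,[np_{\min}+(\alpha-p_{\min})\eta]$. Hence $\mathcal A$ is $\pi$-competitive if and only if, on every input,

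$$\eta_{\mathcal A}-\pi\eta_{OPT}\le\frac{n(\pi-1)}{\kappa-1}.\tag{1}$$

We call the left side the *excess*. We write $[x]^+=\max\{x,0\}$, $H_k=\sum_{j\le k}1/j$ and $\ell_k=H_n-H_k$.

## IV. Offline Benchmark

Index the EVs so that $T_1\le\dots\le T_n$, and put $T_0=0$. Let $S_r(t)$ be the total supply of the slots up to $t$ with price at most $r$. Define

$$d(r)=\max_{0\le i\le n}\big(i-S_r(T_i)\big).$$

Let $EDF(r)$ be the schedule that uses only slots with price at most $r$, and in each of them fills the present EVs in index order as far as the supply allows.

**Lemma 1.** *$EDF(r)$ leaves at most $d(r)$ demand unmet, and $\eta_{OPT}\ge\int_0^1d(r)\,dr$.*

*Proof:* Suppose $EDF(r)$ leaves some demand unmet, and let $i$ be the last unfilled EV. Every usable slot up to $T_i$ was spent entirely on EVs $1,\dots,i$. So the unmet demand is $i-S_r(T_i)\le d(r)$.

For $r<1$, any schedule pays more than $r$ per unit, as price or penalty, on at least $i-S_r(T_i)$ of the demand of EVs $1,\dots,i$. Maximize over $i$ and integrate over $r$. ∎

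## V. Optimal Online Algorithms

Fix a target $\pi\ge1$. For real $z$, define

$$\psi(z)=\max\{e^{-z/\pi},\,1-Q\},\qquad h(z)=1-\psi(z),\qquad I(z)=\int_0^z h(u)\,du,$$

$$F(z)=1-\int_0^z\psi(u)\,du=1-z+I(z),\qquad \tau(z)=\frac{1-F(z)}{\pi}.$$

The function $h$ will be the price threshold. Let $\zeta(q)=-\pi\ln(1-q)$ for $q<1$ and $\zeta(q)=\infty$ otherwise, and put $z_Q=\zeta(Q)$.

For $z\le z_Q$ we have $h(z)=\tau(z)=1-e^{-z/\pi}$, and hence $F(z)=1-\pi h(z)$. For $z>z_Q$ we have $h(z)=Q<\tau(z)$. The function $F$ is convex and decreasing, and $I$ is strictly increasing on $[0,\infty)$. Finally, let

$$R_n(\pi)=\max_{1\le k\le n:\ \ell_k\le1}\ kF(1-\ell_k).\tag{2}$$

### A. Unknown Departure Order

*1) The budget algorithm:* The algorithm $ALG_B(\pi)$ splits every purchase equally among the $k$ EVs present, so they have a common residual demand $y$. It also keeps an index $z\ge y$. We call $kI(z)$ the *budget* and $m=k(z-y)$ the *credit*.

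---
**Algorithm 1** $ALG_B(\pi)$

1. Start with $k=n$ and $y=z=1$.
2. In a slot with price $q\ge1$, buy $v=0$. If $q<1$, buy the largest $v\le\min\{1/c,\,ky\}$ satisfying
$$qv\le k\,[I(z)-I(\zeta(q))]^+ .$$
3. Give $v/k$ to each EV present and set $y\leftarrow y-v/k$. Lower $z\ge0$ so that the budget $kI(z)$ falls by $qv$.
4. Process departures one at a time. For each, set $m\leftarrow[m-1]^+$ and $k\leftarrow k-1$. If $k\ge1$, set $z\leftarrow y+m/k$.
---

In words, the algorithm buys while the price is below $h(z)$. Cheap energy lowers $y$ faster than $z$. The gap between them is the credit, and each departure cancels up to one unit of it.

> To see why the credit is needed, take $n=1$, $c=2$ and $\alpha\le p_{\max}$, and consider the rule that buys while the price is below $h(y)$. Present the prices $0$ and $h(1/2)$, and let the EV leave. The rule declines the second slot, so its excess is $\frac12-\frac\pi2h(1/2)\ge\frac14$. This exceeds $R_1(\pi)=I(1)\le\frac1{2\pi}$ whenever $\pi>2$. In contrast, $ALG_B$ still has $z=1$ after the first slot, and it fills the battery.

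Primes denote values just after a slot or a departure.

**Lemma 2.** *$ALG_B(\pi)$ maintains $0\le y\le z\le1$, and $z$ never increases. Moreover:*

*(a) In every slot, $m'\ge m$ and $h(z')(m'-m)\ge(h(z')-q)v$.*

*(b) If a slot ends with $y'>0$ and $v<1/c$, then $h(z')\le q$ and $z'\le z_Q$.*

*(c) At a departure with $k\ge2$, we have $z'\ge z-a/k$, where $a=\min\{m,1\}$.*

*2) The optimal ratio:* The next two theorems show that $R_n(\pi)$ is the minimax excess.

**Theorem 3.** *For every $\pi\ge1$ and every input, the excess of $ALG_B(\pi)$ is at most $R_n(\pi)$.*

The proof uses a potential function. Its main step is a convexity inequality showing that a departure is worst when the credit it cancels is either $0$ or $1$.

**Theorem 4.** *For every $\pi\ge1$ and every online algorithm, the supremum of the excess over all inputs is at least $R_n(\pi)$.*

The adversary first supplies just enough energy at the lowest price for $n-k$ EVs, and removes them one at a time. This leaves the other $k$ EVs with average charge about $\ell_k$. It then presents them with a descending price sequence that may stop at any point.

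**Theorem 5.** *The optimal competitive ratio, over deterministic and randomized algorithms, is the unique root $\pi_n>1$ of*

$$\frac{(\pi-1)\,p_{\min}}{\alpha-p_{\min}}=\max_{1\le k\le n:\ \ell_k\le1}\ \frac kn\left(1-\int_0^{1-\ell_k}\max\Big\{e^{-u/\pi},\frac{\alpha-p_{\max}}{\alpha-p_{\min}}\Big\}\,du\right).\tag{3}$$

*It does not depend on $c$, and $ALG_B(\pi_n)$ attains it.*

*Proof:* The right side is $R_n(\pi)/n$. It is positive, continuous and non-increasing in $\pi$. The left side increases from $0$ to $\infty$, so the root is unique. Now apply Theorems 3 and 4 to (1). ∎

For $n=1$, equation (3) reduces to equation (12) of [1] when $z_Q<1$, and to equation (13) of [1] otherwise. Thus $\pi_1=\pi^*$. The term $k=n$ shows that $\pi_n\ge\pi^*$.

*3) The cost of sharing:* Sharing is free exactly when the term $k=n$ attains the maximum in (3). One comparison decides this.

**Corollary 6.** *Let $n\ge2$. Then $\pi_n=\pi^*$ if and only if $(n-1)F(1-1/n)\le nF(1)$ at $\pi=\pi^*$. When $\alpha\le p_{\max}$, this is equivalent to*

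$$\frac{\alpha}{p_{\min}}\le\kappa_n\triangleq\frac1{1-(1-t_n)e^{t_n}},$$

*where $t_n$ is the unique root in $(0,1)$ of $(1-t)e^t+(n-1)e^{t/n}=n$.*

Numerically, $\kappa_2\approx2.27$ and $\kappa_3\approx1.52$.

**Corollary 7.** *Let $n\ge2$ and $\delta_n=\max_{k:\ell_k\le1}k\ell_k/n>0$. Then*

$$1+\delta_n(\kappa-1)\le\pi_n\le\min\Big\{1+\delta_n(\kappa-1)+\frac1{2\delta_n},\ \ 1+\frac{\kappa-1}{e}\Big\}.$$

*Moreover, $\pi_n\to1+(\kappa-1)/e$ as $n\to\infty$.*

For example, $\delta_2=1/4$. With the price range fixed, $\pi_2$ is therefore unbounded in $\alpha$, while $\pi^*\le p_{\max}/p_{\min}$ [1, Theorem 4].

### B. Known Departure Order

Suppose the algorithm is given an indexing with $T_1\le\dots\le T_n$, but not the times themselves. Then $EDF(r)$ can be run online. Let $ALG_{ord}$ output the average of the schedules $EDF(h(u))$ over $u\in[0,1]$, with $h$ computed at $\pi=\pi^*$. An average of feasible schedules is feasible.

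**Theorem 8.** *If the departure order is known, the optimal competitive ratio is $\pi^*$ for every $n$, and $ALG_{ord}$ attains it.*

*Proof:* By Lemma 1, $EDF(h(u))$ costs at most $nh(u)+\psi(u)\,d(h(u))$. Since $h=\min\{\tau,Q\}$ and all prices are at most $Q$, we have $d(h(u))=d(\tau(u))$. Also $\psi=\pi\tau'$ and $\tau(1)\le1$. Hence

$$\eta_{ALG_{ord}}\le nI(1)+\pi\int_0^{\tau(1)}d(r)\,dr\le nF(1)+\pi\eta_{OPT}.$$

At $\pi=\pi^*$, this is (1). For the lower bound, use the case $k=n$ in the proof of Theorem 4. There all EVs leave together, so every indexing is valid. ∎

### C. Arbitrary Presence Patterns with $c=1$

Now let each slot reveal an arbitrary set of present EVs along with its price. Dissatisfaction is assessed for all $n$ EVs at the end, and we assume $c=1$.

In a slot with price $q$, the algorithm $ALG_{wf}(\pi)$ continuously charges the present EVs with the largest residual demand. It stops when the slot is used up or no present EV has residual above $\zeta(q)$.

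**Theorem 9.** *For $c=1$ and arbitrary presence patterns, the optimal competitive ratio is $\pi_n$, and $ALG_{wf}(\pi_n)$ attains it.*

The example in Sec. V-A shows that this algorithm is not optimal in general for $c=2$.

## VI. Numerical Evaluation

The table lists solutions of (3) for $p_{\max}=5p_{\min}$. These are worst-case ratios, not simulation results.

| $\alpha/p_{\min}$ | $n=1$, or order known | $n=2$ | $n=3$ | $n\to\infty$ |
|---|---|---|---|---|
| 2 | 1.30 | 1.30 | 1.32 | 1.37 |
| 5 | 1.89 | 2.11 | 2.14 | 2.47 |
| 20 | 3.44 | 5.94 | 6.29 | 7.99 |

In the first row, the second EV leaves the ratio unchanged. In the last row, it accounts for more than half of the increase from one EV to infinitely many.

## VII. Conclusion

We found the optimal competitive ratio for any number of EVs with equal integer demands that plug into one circuit together. A shared rate limit can be free when dissatisfaction is weighted lightly. When it is weighted heavily, the ratio grows linearly in the weight unless the departure order is known.

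We have not determined the exact ratio for unequal demands, or for staggered arrivals with $c>1$. In the latter case $\pi_n$ remains a lower bound.

## VIII. Appendix

### A. An Auxiliary Lemma

For $k\ge1$ and real $z$, let

$$\Psi_k(z)=\max_{1\le j\le k}jF(z-H_k+H_j),\qquad P_k(z)=\Psi_k(z)-kF(z),$$

and let $\Psi_0=0$.

**Lemma 10.**

*(a) $\Psi_k$ is convex and non-increasing. For $k\ge2$, $\Psi_k(z)=\max\{kF(z),\Psi_{k-1}(z-1/k)\}$.*

*(b) $P_k$ is nonnegative and non-decreasing.*

*(c) For $k\ge1$ and $a,z\in[0,1]$, $\ (1-a)F(z)+\Psi_{k-1}(z-a/k)\le\Psi_k(z)$.*

*(d) $\Psi_n(1)=R_n(\pi)$.*

*Proof:* Part (a) follows from the definition and the properties of $F$. Since $\pi\ge1$, we have

$$\psi(z-x)\le e^x\psi(z)\qquad(x\ge0).\tag{4}$$

(b) The term $j=k$ gives $P_k\ge0$. The derivative of $jF(z-H_k+H_j)-kF(z)$ is $k\psi(z)-j\psi(z-H_k+H_j)$. This is nonnegative by (4), because $H_k-H_j\le\ln(k/j)$.

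(c) For $k=1$, use $F\ge0$ on $[0,1]$. For $k\ge2$, define

$$\gamma_k(z)=(k-1)F(z-1/k)-kF(z)=-F(z)+\Big(1-\frac1k\Big)\int_0^1\psi(z-x/k)\,dx .$$

By (a),

$$P_k(z)=\max\{0,\ \gamma_k(z)+P_{k-1}(z-1/k)\}.\tag{5}$$

The function $(1-\epsilon)e^\epsilon$ decreases on $[0,1]$. With (4), this shows that $(1-\epsilon)\psi(z-x\epsilon)$ is non-increasing in $\epsilon\in[0,1]$ for each $x\in[0,1]$. Hence $\gamma_{k-1}\le\gamma_k$ for $k\ge3$. Starting from $P_1=0\le P_2$, induction using (5) and (b) gives $P_{k-1}\le P_k$ for all $k\ge2$.

The left side of (c) is convex in $a$, so it suffices to check the endpoints. At $a=0$, the inequality is $P_{k-1}(z)\le P_k(z)$. At $a=1$, it follows from (a).

(d) We must show that indices with $\ell_j>1$ do not affect the maximum. Suppose $k\ge2$ and $u=1-\ell_{k-1}<0$. Then

$$(k-1)F(u)-kF(u+1/k)=k\int_u^{u+1/k}\psi-F(u)\le\psi(u)-F(u)=(\pi-1)h(u)\le0 .$$

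So each such term is at most the term with the next larger index. Since $\ell_n=0$, the claim follows. ∎

### B. Proof of Lemma 2

*Proof:* In a slot, $z'\le z$ and $m'-m=v-k(z-z')$. Also

$$qv=k\int_{z'}^zh\ge k(z-z')h(z'),$$

which gives the second inequality in (a). If $qv=0$, then $z'=z$. Otherwise $z'\ge\zeta(q)$, so $h(z')\ge q>0$ and $k(z-z')\le v$. In both cases $m'\ge m$, and hence $z'\ge y'$.

Under the hypothesis of (b), either $q\ge1$, or $0<q<1$ and the budget condition stopped the purchase. In both cases $z'\le\zeta(q)\le z_Q$ and $h(z')\le q$.

At a departure, $z'=y+(m-a)/(k-1)$. Since $0\le m\le k$, this lies between $y+(m-a)/k$ and $y+m/k$. ∎

### C. Proof of Theorem 3

*Proof:* Fix an optimal offline schedule. At each moment, define:

- $A$: the online payments so far, plus $n$, minus the energy bought online so far;
- $O$: the offline payments so far, plus the offline unmet demand of the EVs that have left;
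- $\rho$: the offline energy in the EVs still present.

Let

$$\Omega=O-h(z)[\rho-m]^+,\qquad W=A+m-k-\pi\Omega,\qquad \Phi=W+\Psi_k(z).$$

Initially $W=0$ and $\Phi=\Psi_n(1)=R_n(\pi)$. After the last departure, $k=m=\rho=0$ and $\Phi$ is the excess. Steps 1–4 show that $\Phi\le R_n(\pi)$ as long as $y>0$. Step 5 treats the case where $y$ reaches $0$.

**Step 1: slots.** Since $qv=k(I(z)-I(z'))$,

$$(A'+m')-(A+m)=qv-k(z-z')=k\big(F(z)-F(z')\big).\tag{6}$$

Thus $A+m+\Psi_k(z)$ changes by $P_k(z')-P_k(z)\le0$.

Suppose $y'>0$, and let the offline schedule buy $v^*\le1/c$. We claim that

$$h(z')\big(v^*-(m'-m)\big)\le qv^* .$$

If $h(z')\le q$, this follows from $m'\ge m$. Otherwise Lemma 2(b) gives $v=1/c\ge v^*$, and it follows from Lemma 2(a). Therefore

$$h(z')[\rho+v^*-m']^+\le h(z)[\rho-m]^++qv^* .$$

So $\Omega'\ge\Omega$, and $\Phi$ does not increase.

**Step 2: departures.** Let the leaving EV hold offline energy $b$, and let $a=\min\{m,1\}$. Then $O'=O+1-b$, $\rho'=\rho-b$ and $m'=m-a$. We have

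$$[\rho'-m']^+\le[\rho-m]^++a-b .$$

This is immediate if $b\le a$. If $b>a$, then $a=m<b\le\rho$, and equality holds. Since $h(z')\le h(z)$, we obtain

$$\Omega'-\Omega\ge h(z)(1-a)+(1-h(z))(1-b)\ge0,\qquad W'-W=1-a-\pi(\Omega'-\Omega).\tag{7}$$

**Step 3: departures with $z\le z_Q$.** Here $1-\pi h(z)=F(z)$, so (7) gives $W'-W\le(1-a)F(z)$. By Lemma 2(c) and Lemma 10(a),(c),

$$\Phi'-\Phi\le(1-a)F(z)+\Psi_{k-1}(z-a/k)-\Psi_k(z)\le0 .$$

**Step 4: departures with $z>z_Q$.** Here we bound $\Phi'$ directly. The index has exceeded $z_Q$ throughout. So $Q<1$, the threshold has always been $Q$, and by Lemma 2(b) every slot so far was bought in full.

Let $\nu$ be the energy bought online so far, minus the offline energy in the EVs that have left. Since all supply was bought, $\nu\ge0$. We claim that, up to and including the current departure,

$$\text{(i) }\ \nu\ge m,\qquad\text{(ii) }\ W\le-(1-Q)(\nu-m),\qquad\text{(iii) }\ y+\nu/k\ge1-\ell_k\ \text{ if }k\ge1 .$$

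All three hold initially.

In a slot, $\nu-m$ rises by $k(z-z')$. By (6) and $\Omega'\ge\Omega$, $W$ falls by at least $(1-Q)k(z-z')$. The quantity $y+\nu/k$ is unchanged. So all three are preserved.

At a departure, $\nu-m$ changes by $a-b$. If $a=1$, this is nonnegative, and otherwise $m'=0\le\nu'$. This gives (i). By (7) and $\pi\ge1$,

$$W'-W\le1-a-Q(1-a)-(1-Q)(1-b)=-(1-Q)(a-b),$$

which gives (ii). For (iii), note that $\nu'/(k-1)\ge\nu'/k\ge(\nu-1)/k$ when $k\ge2$.

Now consider the current departure. If $k=1$, then $\Phi'=W'\le0$. If $k\ge2$, put

$$u=y+\frac{m'+1}{k},\qquad \bar u=y+\frac{\nu'+1}{k}.$$

Then $\bar u\ge u\ge z>z_Q$ and $z'\ge u-1/k$. By Lemma 10(a),(b), and because $F$ has slope $-(1-Q)$ beyond $z_Q$,

$$\Psi_{k-1}(z')\le\Psi_k(u)\le\Psi_k(\bar u)+(1-Q)(\nu'-m').$$

By (iii), $\bar u\ge y+\nu/k\ge1-\ell_k$. Hence $\Psi_k(\bar u)\le\Psi_k(1-\ell_k)\le\Psi_n(1)$. Adding (ii) gives $\Phi'\le R_n(\pi)$.

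**Step 5: the batteries fill.** Suppose a slot brings $y$ to $0$. Then $A'$ is the final online cost, and $m'=kz'$. By (6) and Lemma 10(b),

$$A'\le A'+kI(z')+P_k(z')=A'+m'-k+\Psi_k(z')\le A+m-k+\Psi_k(z).$$

Also $\Omega\le O\le\eta_{OPT}$. So the excess is at most the value of $\Phi$ before this slot, which is at most $R_n(\pi)$. ∎

### D. Proof of Theorem 4

*Proof:* Let a deterministic algorithm have excess at most $E$ on all inputs. Fix $k$ with $y\triangleq1-\ell_k\ge0$. We show that $E\ge kF(y)$.

**Stage 1.** For $j=n,\dots,k+1$, present $c$ slots of price $0$, and then let a least-charged EV leave. The offline schedule fills these $n-k$ EVs at no cost.

Suppose the algorithm buys $b_j\le1$ in round $j$, and let $\Delta=\sum_j(1-b_j)$. Removing a least-charged EV does not lower the average charge. So the remaining EVs have average charge at least $\sum_jb_j/j\ge\ell_k-\Delta/k$, and their total residual demand is at most $ky+\Delta$. The unmet demand of all $n$ EVs is $k+\Delta$.

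**Stage 2.** Take prices $h(y)=q_0>q_1>\dots>q_N=0$, and present each for $kc$ slots. Let $v_i$ be the amount bought at price $q_i$, and let $G_i=\sum_{l\le i}(1-q_l)v_l$.

If all remaining EVs leave after block $i$, the online cost is $k+\Delta-G_i$ and the offline cost is at most $kq_i$. Hence

$$G_i\ge k+\Delta-E-\pi kq_i\qquad(0\le i\le N).$$

Summation by parts gives

$$\sum_iv_i=\frac{G_N}{1-q_N}+\sum_{i<N}G_i\Big(\frac1{1-q_i}-\frac1{1-q_{i+1}}\Big),$$

and all coefficients are nonnegative. Substituting the lower bounds on $G_i$, we get

$$ky+\Delta\ge\sum_iv_i\ge\frac{k+\Delta-E-\pi kq_0}{1-q_0}+\pi k\sum_{i=1}^N\frac{q_{i-1}-q_i}{1-q_i}.$$

As the price grid is refined, the last term tends to $k\zeta(q_0)$. Rearranging,

$$E\ge k\big[1-\pi q_0-(1-q_0)(y-\zeta(q_0))\big]+q_0\Delta .$$

Since $\zeta(q_0)=\min\{y,z_Q\}$, the bracket equals $F(y)$. ∎

### E. Proof of Corollary 6

*Proof:* By (3) and Lemma 10(d), $\pi_n=\pi^*$ if and only if $P_n(1)=0$ at $\pi=\pi^*$. By (5), this implies $\gamma_n(1)\le0$.

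Conversely, $\gamma_k(z)$ is non-decreasing in both $k$ and $z$, by the proof of Lemma 10. If $\gamma_n(1)\le0$, induction using (5) gives $P_k(z)=0$ for all $k\le n$ and $z\le1$. This proves the first claim.

If $\alpha\le p_{\max}$, then $F(z)=1-\pi+\pi e^{-z/\pi}$. With $t=1/\pi^*$, equation (3) for one EV reads $(1-t)e^t=1-1/\kappa$. The condition $\gamma_n(1)\le0$ reads $(1-t)e^t+(n-1)e^{t/n}\le n$. Now

$$\frac{(1-t)e^t+(n-1)e^{t/n}-n}{t}=\frac{n-1}n-\sum_{r\ge2}\Big(r-1-\frac{n-1}{n^r}\Big)\frac{t^{r-1}}{r!}$$

is strictly decreasing for $t>0$, positive near $0$ and negative at $1$. So the condition is $t\ge t_n$. Since $(1-t)e^t$ is decreasing, this is equivalent to $\kappa\le\kappa_n$. ∎

### F. Proof of Corollary 7

*Proof:* On $[0,1]$ we have $0\le h(u)\le u/\pi$, so $1-z\le F(z)\le1-z+1/(2\pi)$. Hence

$$\delta_n\le\frac{\pi_n-1}{\kappa-1}\le\delta_n+\frac1{2\pi_n}.$$

The first inequality gives $(\kappa-1)/\pi_n\le1/\delta_n$. Substituting this into the second gives the additive bound.

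Next, $\psi(u)\ge e^{-u}$ for $u\ge0$, so $F(z)\le e^{-z}$ for $z\ge0$. Thus $(k/n)F(1-\ell_k)\le(k/n)e^{\ell_k-1}\le1/e$, which gives the other upper bound. Taking $k=\lceil n/e\rceil$ shows that $\delta_n\to1/e$. ∎

### G. Proof of Theorem 9

*Proof:* The lower bound is Theorem 4. We show that the excess of $ALG_{wf}(\pi)$ is at most $R_n(\pi)$.

Since $c=1$, some optimal offline schedule is a matching of EVs to slots. Let $y_i$ be the final online residual of EV $i$. Let $J$ be the set of EVs $i$ that are matched offline to a slot with price $q<\tau(y_i)$. For $i\notin J$, the offline schedule pays at least $\tau(y_i)$, as price or penalty.

For $i\in J$, we have $y_i>\zeta(q)\ge0$. So the algorithm used that slot in full, and all of its energy entered batteries at residuals of at least $y_i$. Call the energy of these $|J|$ slots *marked*. We have $|J|<n$, since $n$ full slots would fill every battery.

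Let $g(u)$ be the number of EVs that received marked energy while passing residual $u$, and let

$$k(u)=n-|\{i\in J:y_i\ge u\}| .$$

Then $0\le g\le k$ almost everywhere.

Marked energy costs exactly what the offline schedule pays for $J$. Any other energy entering at residual $u$ has price at most $h(u)$. Using $y_i-\pi\tau(y_i)=\int_0^{y_i}h$ for $i\notin J$, we conclude that the excess is at most

$$\sum_{i\in J}y_i+\int_0^1h(u)\big(k(u)-g(u)\big)\,du.\tag{8}$$

Sweep $u$ from $1$ down to $0$. Remove each $i\in J$, one at a time, when $u$ reaches $y_i$. Let $k\ge1$ be the number of EVs not yet removed, and put

$$m=\int_u^1g-(n-k),\qquad z=u+\frac mk .$$

At the $r$-th removal, $r$ marked slots lie entirely at residuals of at least $u$. So $m\ge1$ just before each removal, and $z\ge u$ throughout. Consider

$$\Gamma=\sum_{i\text{ removed}}y_i+\int_u^1h(x)\big(k(x)-g(x)\big)\,dx+kI(z)+P_k(z).$$

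Between removals, $z$ falls at rate $1-g/k\ge0$ as the sweep proceeds. By Lemma 10(b), $\Gamma$ changes at rate at most $(k-g)(h(u)-h(z))\le0$.

At a removal, $z'=u+(m-1)/(k-1)\ge z-1/k$. Since $kI(z)+P_k(z)=ku+m-k+\Psi_k(z)$, the change in $\Gamma$ is $\Psi_{k-1}(z')-\Psi_k(z)$. This is at most $0$ by Lemma 10(a).

Initially $\Gamma=nI(1)+P_n(1)=R_n(\pi)$. At the end $\Gamma$ is at least (8), because $I(z)$ and $P_k(z)$ are nonnegative. ∎
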